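# EXACT WORST-CASE RATES FOR OPTIMALLY TUNED PENALIZED B-SPLINES IN THE FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the penalized B-spline estimator of Cardot, Ferraty and Sarda (2003), which uses splines of degree $q$ on $k$ equal intervals and penalizes the $m$th derivative. The predictor is bounded in $L^2$, its covariance operator is arbitrary apart from a nondegeneracy condition, and the errors have bounded conditional second moment. The functional coefficient is Hölder of order $p$, with $\max(1,m)\le p<q+1$. Over all ways of choosing $k$ and the smoothing parameter, the best worst-case rate in probability for the squared prediction error is shown to be
$$n^{-\gamma/(\gamma+1)},\qquad \gamma=\max\Big\{2p+\frac1{q+2},\ 2m+1\Big\}.$$
The lower bound holds even for an oracle that knows the true distribution. If $k$ is deterministic, or is chosen among nested spline spaces, the exact rate is obtained by deleting the term $1/(q+2)$. When the two rates differ, the faster one is attained by drawing $k$ at random, independently of the data. It is also attained without knowledge of $p$ by sample splitting.

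*Key words and phrases:* Aliasing, functional linear model, lower bound, number of knots, randomization, regularization, splines.

## 1. Introduction

Spectra, temperature records and other curves are often used to predict a real response. The usual model for such data is
$$Y=\int_0^1\alpha(t)X(t)\,dt+\varepsilon. \tag{1}$$
A standard estimator expands $\alpha$ in B-splines on $k$ equal intervals and adds to the least squares criterion a roughness penalty with weight $\rho$. Cardot, Ferraty and Sarda (2003) analyzed it for a bounded predictor and a coefficient of Hölder order $p$. For a penalty of order $m\le p$ they bounded the squared prediction error by $O_P(n^{-2p/(4p+1)})$. Their bound requires neither smooth curves nor a rate of decay for the eigenvalues of the covariance operator. We ask how far it can be improved, in the same generality, by any choice of $k$ and $\rho$.

Later work has mostly used more information on the covariance. Crambes, Kneip and Sarda (2009) obtained optimal rates for smoothing splines in terms of the decay of the eigenvalues. With no decay assumed, their bound in the empirical seminorm is $n^{-(2m+1)/(2m+2)}$. Yuan and Cai (2010) and Cardot and Johannes (2010) obtained minimax rates under conditions that relate the covariance to the smoothness class. For penalized splines, Kalogridis and Van Aelst (2019) proved, under conditions on the design matrix, a bound of order $k/n+k^{-2p}+\rho$ in the empirical seminorm, which gives $n^{-2p/(2p+1)}$. These two rates correspond to the regimes of many and few knots described by Claeskens, Krivobokova and Opsomer (2009) in nonparametric regression.

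One might expect the better of the two rates to be final. We show that it is final for deterministic $k$, but not in general. Spaces of splines with equispaced knots are not nested, so their approximation errors point in different directions. A covariance operator of bounded trace cannot be large in all these directions at once. For $1\le p<q+1$ we determine the size of this effect: it improves the worst-case squared approximation error from $k^{-2p}$ to exactly $k^{-2p-1/(q+2)}$, where $q$ is the degree. For $m\le p$ we then obtain the exact rate of the optimally tuned estimator. The lower bound uses, for each sample size, one distribution that defeats all pairs $(k,\rho)$ simultaneously.

Randomizing the size of a grid to avoid aliasing is an idea of Bakhvalov (1961) in numerical integration. It was developed by Kritzer, Kuo, Nuyens and Ullrich (2019) and, for lattice approximation, by Cai, Goda and Kazashi (2024). That uniform partitions are not nested is also used in inverse theorems for splines (DeVore and Lorentz (1993, Chapter 12)). To our knowledge, the exponent $1/(q+2)$ and the corresponding lower bound over all tunings are new.

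Section 2 sets out the model. Section 3 contains the approximation theorem and Section 4 the statistical results. They are proved in Sections 5 to 7.

## 2. The Model and the Estimator

Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a nonnegative self-adjoint operator $\Gamma$ on $H$, put $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle$. When $\Gamma$ is the covariance operator of $X$, the squared prediction error of an estimator $\hat\alpha$ is $\|\hat\alpha-\alpha\|_\Gamma^2$.

Throughout, $q\ge1$ and $m\ge0$ are integers and $p$ is a real number with
$$\max(1,m)\le p<q+1. \tag{2}$$
Write $p=p'+\nu$ with $p'$ an integer and $0<\nu\le1$. Let $\mathcal H_p$ be the set of functions with $\|\alpha^{(j)}\|_\infty\le1$ for $0\le j\le p'$ and $|\alpha^{(p')}(t)-\alpha^{(p')}(u)|\le|t-u|^\nu$.

Fix $0<\kappa\le1/(8m+8)$. We denote by $\mathcal M$ the set of laws of $(X,Y)$ that satisfy (1) and the following assumptions.

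(H.1) $EX=0$ and $\|X\|\le1$ a.s.

(H.2) $E(\varepsilon X)=0$ and $E(\varepsilon^2|X)\le1$ a.s.

(H.3) $\alpha\in\mathcal H_p$.

(H.4) The covariance operator $\Gamma$ is injective, and $\|f\|_\Gamma^2\ge\kappa\|f\|^2$ for every polynomial $f$ of degree less than $m$.

These are normalized versions of the assumptions of Cardot, Ferraty and Sarda (2003); for (H.4), see their inequality (28). As in that paper, the regression function need not be linear.

Let $S_{qk}$ be the space of splines of degree $q$ and class $C^{q-1}$ on $[0,1]$ with knots $j/k$. In degree zero it consists of step functions. Given an i.i.d. sample $(X_i,Y_i)$, $i=1,\dots,n$, and $\rho\ge0$, let $\hat\alpha_{k,\rho}$ be any minimizer over $s\in S_{qk}$ of
$$\frac1n\sum_{i=1}^n\big(Y_i-\langle s,X_i\rangle\big)^2+\rho\|s^{(m)}\|^2. \tag{3}$$

We write
$$r=q+1,\qquad\theta=\frac1{q+2}.$$
Positive constants $c,C,c_0,\dots$ depend only on $p,q,m,\kappa$. All $O_P$ statements in our results are uniform over $\mathcal M$.

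## 3. Spline Approximation in the Prediction Norm

For a given $k$, the worst-case distance from $\alpha\in\mathcal H_p$ to $S_{qk}$ is of order $k^{-p}$, since $\Gamma$ can be concentrated on the approximation error. The next theorem describes what happens when $k$ is chosen after $\alpha$ and $\Gamma$.

**Theorem 3.1.** *Let $1\le p<q+1$.*

(i) *For every $\alpha\in\mathcal H_p$ and $N\ge1$ there are splines $s_k\in S_{qk}$, $N<k\le2N$, such that, for every nonnegative self-adjoint $\Gamma$ of finite trace,*
$$\frac1N\sum_{k=N+1}^{2N}\|\alpha-s_k\|_\Gamma\le CN^{-p-\theta/2}(\operatorname{tr}\Gamma)^{1/2}.$$

(ii) *For every large $N$ there are $\alpha\in\mathcal H_p$ and such a $\Gamma$ with $\operatorname{tr}\Gamma\le1$ for which*
$$\|\alpha-s\|_\Gamma\ge cN^{-p-\theta/2}\qquad\text{for all }s\in\bigcup_{k\le N}S_{qk}.$$

**Remark 1.** The exponent can be understood as follows. A spline reproduces a frequency $\omega$ of order $N$ only together with its aliases $\omega+jk$, and an alias at frequency $h$ is amplified by $(\omega/h)^{q+1}$. Abandoning the frequencies that have an alias below $\lambda N$ costs $\lambda N^{-p}$ on average over $k$. Keeping the others costs $\lambda^{-q-1}N^{-p-1/2}$. The two costs balance at $\lambda=N^{-\theta/2}$.

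**Remark 2.** The Hölder condition cannot be replaced by a Sobolev condition. Let $p$ be an integer. Rescale to $[0,1/N]$ a smooth compactly supported function orthogonal to the polynomials of degree $q$, and normalize it to obtain $x$ with $\|x\|=1$. Then $x$ is orthogonal to every $S_{qk}$ with $k\le N$. The function $\alpha=N^{-p}x$ satisfies $\|\alpha^{(p)}\|\le C$, and for $\Gamma=\langle x,\cdot\rangle x$ it is at distance $N^{-p}$ from all these spaces.

## 4. Rates for Penalized B-splines

Put $\delta_n(\gamma)=n^{-\gamma/(\gamma+1)}$ and
$$\gamma_0=\max(2p,\ 2m+1),\qquad\gamma_1=\max(2p+\theta,\ 2m+1).$$
Thus $\gamma_1>\gamma_0$ exactly when $2p+\theta>2m+1$.

Call a nonempty set of positive integers a *chain* if it is totally ordered by divisibility, so that the corresponding spline spaces are nested. A single integer is a chain, and so are the powers of two.

**Theorem 4.1.** *Assume* (2).

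(i) *There are laws $P_n\in\mathcal M$, with standard normal errors independent of $X$, such that with $P_n$-probability tending to one*
$$\|\hat\alpha_{k,\rho}-\alpha\|_\Gamma^2\ge c\,\delta_n(\gamma_1)\qquad\text{for all }k\ge1\text{ and }\rho\ge0.$$

(ii) *For every deterministic sequence of chains $\mathcal K_n$ there are laws of the same kind under which, with probability tending to one,*
$$\|\hat\alpha_{k,\rho}-\alpha\|_\Gamma^2\ge c\,\delta_n(\gamma_0)\qquad\text{for all }k\in\mathcal K_n\text{ and }\rho\ge0.$$

Before stating the matching upper bounds we define a rule that does not use $p$. Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $\tau=n^{-1}\log^3n$. For each $j\ge0$ with $2^{j+1}\le n_1$, draw $k_j$ uniformly from $\{2^j+1,\dots,2^{j+1}\}$, independently of the data. From the first $n_1$ observations compute $\hat\alpha_{k_j,\rho}$ for all $j$ and all $\rho\in\{1,1/2,1/4,\dots\}\cap[1/n,1]$. Let $\tilde\alpha$ be the candidate $a$ that minimizes
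$$\frac1{n_2}\sum_{i>n_1}\big(Y_i-\langle a,X_i\rangle\big)^2+\tau\|a\|^2. \tag{4}$$

**Theorem 4.2.** *Assume* (2) *and* (H.1)–(H.4).

(i) *If $\rho=\delta_n(\gamma_0)$ and $k=\lceil\rho^{-1/(2p)}\rceil$, then $\|\hat\alpha_{k,\rho}-\alpha\|_\Gamma^2=O_P(\delta_n(\gamma_0))$.*

(ii) *Suppose that $2p+\theta>2m+1$. Let $\rho=\delta_n(\gamma_1)$ and $N=\lceil n\rho\rceil$, and let $k$ be uniform on $\{N+1,\dots,2N\}$ and independent of the data. Then $\|\hat\alpha_{k,\rho}-\alpha\|_\Gamma^2=O_P(\delta_n(\gamma_1))$.*

(iii) *In all cases $\|\tilde\alpha-\alpha\|_\Gamma^2=O_P(\delta_n(\gamma_1))$.*

**Corollary 4.1.** *Under* (2), *the best worst-case rate in probability over $\mathcal M$ for the estimator* (3) *is $\delta_n(\gamma_1)$ among all tuning rules. It is $\delta_n(\gamma_0)$ among rules with a deterministic number of knots.*

**Remark 3.** The table gives the exponent $e$ in the rate $n^{-e}$ in three cases.

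| $(p,q,m)$ | Bound of 2003 | Best deterministic $k$ | Best tuning |
|---|---|---|---|
| $(1,1,0)$ | $2/5$ | $2/3$ | $7/10$ |
| $(3,3,2)$ | $6/13$ | $6/7$ | $31/36$ |
| $(3,4,2)$ | $6/13$ | $6/7$ | $37/43$ |

The last gain is numerically small, but it has three consequences whenever $\gamma_1>\gamma_0$.

- Fixing $k$ and selecting only $\rho$, or searching over dyadic $k$, loses a power of $n$ in the worst case.
- No selection criterion, generalized cross validation included, has a better worst-case rate than a random draw of $k$.
- Raising the degree of the splines makes the optimal rate strictly slower.

**Remark 4.** The laws in Theorem 4.1 depend on $n$, as is usual for worst-case bounds. The upper bounds hold in probability, jointly over the data and the draw of $k$; we do not claim them in expectation. The cases $p<1$ and $m>p$ are not treated.

## 5. Proof of Theorem 3.1

### Proof of (i)

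We may assume $\operatorname{tr}\Gamma\le1$. Write $\operatorname{Av}$ for the average over $N<k\le2N$. Extend $\alpha$ to a 2-periodic function with Hölder norm at most $C$. We use the Fourier basis $e_\xi(t)=\exp(2\pi i\xi t)$, $\xi\in\Lambda=\frac12\mathbb Z$, which is orthonormal in $L^2([0,2],dt/2)$.

For a bounded function $V$ on $\Lambda$, let $V(D)f=\sum_\xi V(\xi)\hat f(\xi)e_\xi$. Let $Tf=\Gamma^{1/2}(f|_{[0,1]})$, extended to complex functions. Then $T$ is a Hilbert–Schmidt operator, with
$$\sum_{\xi\in\Lambda}\|Te_\xi\|^2=2\operatorname{tr}\Gamma\le2. \tag{5}$$

**Lemma 5.1.** *Let $g$ and $V$ be bounded and independent of $k$, and put $v_h=\|TV(D)(ge_h)\|$ for $h\in\mathbb Z$. For every integer $j\ne0$,*
$$\operatorname{Av}v_{jk}\le CN^{-1/2}\|V\|_\infty\|g\|_\infty. \tag{6}$$
*For all integers $l$ and $J\ge1$,*
$$\operatorname{Av}\sum_{j\ne0,\ |j-l|\le J}v_{jk}\le CJ^{3/4}N^{-1/2}\|V\|_\infty\|g\|_\infty. \tag{7}$$

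**Proof.** The sum $\sum_hv_h^2$ is at most the squared Hilbert–Schmidt norm of $f\mapsto TV(D)(gf)$, hence at most $2\|V\|_\infty^2\|g\|_\infty^2$. The Cauchy–Schwarz inequality gives (6).

For (7) we treat the positive $j$, the negative ones being alike. They form a set of at most $2J+1$ consecutive integers. By Cauchy–Schwarz,
$$\sum_k\sum_jv_{jk}\le\Big(\sum_hv_h^2\Big)^{1/2}\mathcal E^{1/2},$$
where $\mathcal E$ is the number of solutions of $jk=j'k'$ in the given ranges.

At most $(2J+1)N$ solutions have $j=j'$. Suppose $j'=j-u$ with $1\le u\le U=\min(j,2J)$. Then $k'$ is a multiple of $j/\gcd(j,u)$ and determines $k$, which leaves at most $2N\gcd(j,u)/j$ solutions. Since
$$\sum_{u\le U}\gcd(j,u)\le\sum_{d|j}d\,\frac Ud\le2U\sqrt j,$$
each $j$ contributes at most $4NU/\sqrt j\le4N\sqrt{2J}$. Thus $\mathcal E\le CNJ^{3/2}$, and (7) follows. $\square$

*Splines in Fourier form.* If $A$ is a $k$-periodic function on $\Lambda$ with $A(0)=0$, then
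$$\sum_{\eta\ne0}\eta^{-r}A(\eta)e_\eta \tag{8}$$
is a complex spline of degree $q$ with knots in $k^{-1}\mathbb Z$. Indeed, its $r$th distributional derivative is a trigonometric polynomial times $\sum_je_{jk}$, and so is a measure carried by $k^{-1}\mathbb Z$.

*Decomposition of $\alpha$.* Let $\varphi$ be smooth and even, with $0\le\varphi\le1$, equal to one on $[-1/4,1/4]$ and to zero outside $[-1/2,1/2]$. Write $\alpha=\sum_J\beta_J$ over $J=1,2,4,\dots$, where
$$\beta_1=\varphi(D/N)\alpha,\qquad\beta_J=\big\{\varphi(D/(JN))-\varphi(2D/(JN))\big\}\alpha\quad(J\ge2).$$
The spectrum of $\beta_J$ lies in $|\xi|\le JN/2$, and also in $|\xi|\ge JN/8$ if $J\ge2$. Let $g_J=\sum_\xi\xi^r\hat\beta_J(\xi)e_\xi$. The inequalities of Jackson and Bernstein give
$$\|\beta_J\|_\infty\le C(JN)^{-p}\quad(J\ge2),\qquad\|g_J\|_\infty\le C(JN)^{r-p}\quad(J\ge1). \tag{9}$$
For $g_1$ one sums over the dyadic blocks below $N$ and uses $p<r$.

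We approximate each $\beta_J$ by a spline $s_{k,J}$. For $j\ne0$, put $V_j(\eta)=\eta^{-r}\mathbf 1\{|\eta|\ge|j|N/2\}$. Since $r\ge2$,
$$\sum_{j\ne0}\|V_j\|_\infty\le CN^{-r}. \tag{10}$$

*The block $J=1$.* Let $s_{k,1}$ be $\hat\beta_1(0)$ plus the spline (8) with $A(\eta)=\sum_j\hat g_1(\eta-jk)$. Then $s_{k,1}-\beta_1=\sum_{j\ne0}V_j(D)(g_1e_{jk})$. By (6), (9) and (10),
$$\operatorname{Av}\|T(s_{k,1}-\beta_1)\|\le CN^{-p-1/2}. \tag{11}$$

*The blocks $J\ge2$.* Define $\lambda$ by $\lambda^{r+1}=J^{r+3/4}N^{-1/2}$. We claim that $s_{k,J}$ can be chosen so that
$$\operatorname{Av}\|T(s_{k,J}-\beta_J)\|\le C\lambda(JN)^{-p}. \tag{12}$$
If $\lambda>1/4$, take $s_{k,J}=0$ and use (9).

Otherwise put $R=\lambda N$. The definition of $\lambda$ gives $J\le N^{1/4}$ and $R\ge N^{5/6}$, so $J\le R\le N/4$. Let
$$w_k(\eta)=1-\sum_{l\in\mathbb Z}\varphi\Big(\frac{\eta-lk}R\Big)\in[0,1],$$
and let $s_{k,J}$ be the spline (8) with $A(\eta)=w_k(\eta)\sum_j\hat g_J(\eta-jk)$. Separating the term $j=0$, we get
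$$s_{k,J}-\beta_J=-(1-w_k)(D)\beta_J+\sum_{j\ne0}W_k(D)(g_Je_{jk}), \tag{13}$$
where $W_k(\eta)=\eta^{-r}w_k(\eta)$ and $W_k(0)=0$.

*First term of* (13). Let $B_k$ be the set of $\xi$ with $JN/8\le|\xi|\le JN/2$ that lie within $R/2$ of $k\mathbb Z$. For $\xi$ in this range we have $R/2\le|\xi|/2$. Hence $|\xi-lk|\le R/2$ forces $l$ to have the sign of $\xi$ and to satisfy $J/32\le|l|\le J$. Each such $l$ allows at most $R/|l|+1$ values of $k$. So $\xi$ belongs to $B_k$ for at most $32R+J\le33\lambda N$ values of $k$. Two applications of Cauchy–Schwarz, with (5) and (9), give
$$\operatorname{Av}\|T(1-w_k)(D)\beta_J\|\le\Big(\operatorname{Av}\sum_{\xi\in B_k}|\hat\beta_J(\xi)|^2\Big)^{1/2}\Big(\operatorname{Av}\sum_{\xi\in B_k}\|Te_\xi\|^2\Big)^{1/2}\le C\lambda(JN)^{-p}.$$

*Second term of* (13). Write
$$W_k(\eta)=V_0(\eta)-\sum_{l\ne0}\varphi\Big(\frac{\eta-lk}R\Big)V_l(\eta),\qquad V_0(\eta)=\eta^{-r}\{1-\varphi(\eta/R)\},$$
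so that $\|V_0\|_\infty\le CR^{-r}$.

For the contribution of $V_0$, apply (7) to the indices $|j|\le J$. When $|j|>J$, the multipliers $V_0$ and $V_j$ agree on the spectrum of $g_Je_{jk}$, and we apply (6) and (10). The total is at most $CJ^{3/4}N^{-1/2}R^{-r}\|g_J\|_\infty$.

The multiplier with index $l\ne0$ annihilates $g_Je_{jk}$ unless $|j-l|\le J$. By Fourier inversion it equals
$$\int\hat\varphi(u)\,e^{-2\pi iulk/R}\,\big\{e^{2\pi iu\eta/R}V_l(\eta)\big\}\,du.$$
Here $k$ enters only through a scalar of modulus one, and $\hat\varphi$ is integrable. We may therefore apply (7) to the multiplier in braces and integrate over $u$. By (10), the sum over $l\ne0$ is at most $CJ^{3/4}N^{-1/2}N^{-r}\|g_J\|_\infty$.

The second term of (13) thus contributes at most
$$CJ^{3/4}N^{-1/2}(\lambda N)^{-r}(JN)^{r-p}=C\lambda(JN)^{-p},$$
which proves (12).

*Conclusion.* We have
$$\lambda(JN)^{-p}=N^{-p-\theta/2}J^{1-p-1/(4r+4)},$$
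which is summable over dyadic $J$ because $p\ge1$. Only finitely many $s_{k,J}$ are nonzero, and none depends on $\Gamma$. Take for $s_k$ the real part of $\sum_Js_{k,J}$ on $[0,1]$. Then (11) and (12) give (i). $\square$

### Proof of (ii)

We prove a more detailed statement, which is needed in Section 6. Part (ii) follows from it with $\Gamma=\sum_a\pi_a\langle x_a,\cdot\rangle x_a$.

**Lemma 5.2.** *For large $N$ there exist*

- *a function $\alpha_1\in\mathcal H_p$, supported in $[1/5,4/5]$, with $\|\alpha_1\|_\infty\le CN^{-p}$;*
- *at most $2N$ functions $x_a$ with $\|x_a\|\le1$, each the $r$th derivative of a smooth function supported in $[2/5,3/5]$;*
- *weights $\pi_a\ge1/(2N)$ with sum one,*

*such that, for all $k\le N$ and $s\in S_{qk}$,*
$$\sum_a\pi_a\langle x_a,\alpha_1-s\rangle^2\ge cN^{-2p-\theta}. \tag{14}$$
*If $k$ is also restricted to a given chain, they can be chosen so that* (14) *holds with $cN^{-2p}$ on the right.*

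**Proof.** We use two classical facts. First, if $U$ is smooth, has compact support in $(0,1)$ and vanishes at all points $j/k$, then $r$ integrations by parts show that $U^{(r)}$ is orthogonal to $S_{qk}$. (See Yang and Zhang (2026) for a recent use of this description.) Second, when $L$ is a power of two, the Rudin–Shapiro signs $\sigma_l=\pm1$ satisfy $|\sum_{l=0}^{L-1}\sigma_lz^l|\le\sqrt{2L}$ for $|z|=1$ (Rudin (1959)).

Let $L$ be the power of two in $[N^{\theta/2},2N^{\theta/2})$. Put $R=\lceil N/L\rceil$ and $\omega_l=(2L+l)R$ for $0\le l<L$, so that $2N\le\omega_l\le6N$. The function
$$\psi(t)=L^{-1/2}\sum_{l=0}^{L-1}\sigma_l\cos(2\pi\omega_lt+r\pi/2)$$
is bounded by $\sqrt2$. Fix a smooth function $\chi$ supported in $[1/5,4/5]$ and equal to one on $[2/5,3/5]$. By Bernstein's inequality, $\alpha_1=c_0N^{-p}\chi\psi$ belongs to $\mathcal H_p$ for small $c_0$.

Fix a smooth nonzero $w\ge0$ supported in $[2/5,3/5]$, and put $U_\omega(t)=w(t)\cos(2\pi\omega t)$. The functions $x_a$ are
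$$c_1N^{-r}U_{\omega_l}^{(r)}\quad(0\le l<L),\qquad c_1R^{-r}U_h^{(r)}\quad(0\le h<R),$$
with weights $1/(2L)$ and $1/(2R)$ respectively. Their norms are at most one for small $c_1$.

Let $k\le N$. The numbers $\omega_l+h$ fill an interval of $LR\ge N$ consecutive integers, so $k$ divides one of them. For that pair $(l,h)$, the function $U=U_{\omega_l}-U_h$ vanishes at every $j/k$. Hence $U^{(r)}$ is orthogonal to $S_{qk}$.

Integration by parts gives
$$\langle U_\omega^{(r)},\psi\rangle=L^{-1/2}\sum_{l'}\sigma_{l'}(2\pi\omega_{l'})^r\int w(t)\cos(2\pi\omega t)\cos(2\pi\omega_{l'}t)\,dt.$$
Since $|\int w(t)\cos(2\pi\xi t)dt|\le C\xi^{-2}$, it follows that
$$\langle U^{(r)},\psi\rangle=L^{-1/2}\Big\{\frac{\sigma_l}2(2\pi\omega_l)^r\int w+O\big(N^r(R^{-2}+LN^{-2})\big)\Big\}.$$
Let $\Delta^2$ be the left side of (14). For large $N$ we obtain
$$cN^{r-p}L^{-1/2}\le|\langle U^{(r)},\alpha_1\rangle|=|\langle U^{(r)},\alpha_1-s\rangle|\le C\big(N^rL^{1/2}+R^{r+1/2}\big)\Delta.$$
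As $L^{r+1}\ge N^{1/2}$, we have $R^{r+1/2}\le CN^rL^{1/2}$. Therefore $\Delta\ge cN^{-p}/L$, which is (14).

For a chain, choose an integer $\omega\in[2N,3N]$ divisible by all its elements not exceeding $N$. Take $\psi(t)=\cos(2\pi\omega t+r\pi/2)$ and the single function $x=c_1N^{-r}(U_\omega-U_0)^{(r)}$. It is orthogonal to all the spline spaces concerned, and the same computation gives $|\langle x,\alpha_1\rangle|\ge cN^{-p}$. $\square$

## 6. Proof of Theorem 4.1

We prove both parts together. Take $(\gamma,\vartheta)=(\gamma_1,\theta)$ for (i). For (ii) take $(\gamma,\vartheta)=(\gamma_0,0)$ and restrict $k$ to $\mathcal K_n$. Let $N=\lceil n^{1/(\gamma+1)}\rceil$ and $\delta=N^{-\gamma}$, so that $\delta\asymp N/n\asymp\delta_n(\gamma)$.

*Step 1: the law.* The predictor takes its values in four groups of curves $x_a$, with weights $\pi_a$ adding up to $1/4$ in each group. Fix a smooth nonzero $\Phi\ge0$ supported in $[1/3,2/3]$.

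- $G_0$ is an orthonormal basis of the polynomials of degree less than $m$, with equal weights. If $m=0$ it consists of the zero function.
- $G_1$ consists of the curves of Lemma 5.2, with their weights divided by four. It rules out small $k$.
- $G_2$ rules out small $\rho$. Split $[0,1/5]$ into $d=\lfloor N/(15r)\rfloor$ equal cells $I_l$. Put $\Phi_l(t)=c_2d^{1/2-m}\Phi(5dt-l+1)$ and $x_l=(-1)^m\Phi_l^{(m)}$, $l=1,\dots,d$, with equal weights.
- $G_3$ rules out large $\rho$. It consists of the one curve $x_*=(-1)^m\Phi_*^{(m)}$, where $\Phi_*(t)=c_2\delta^{1/2}\Phi(5t-4)$.

For small $c_2$ all these curves have norm at most one. Each $x_a$ with $a\notin G_0$ has the form $(-1)^m\Phi_a^{(m)}$, where $\Phi_a$ is smooth with compact support in $(0,1)$. This support lies in $[2/5,3/5]$ for $G_1$, in $[0,1/5]$ for $G_2$, and in $[4/5,1]$ for $G_3$.

Let $\lambda=(\delta N^{2p+\vartheta})^{1/2}\le1$ and
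$$\alpha=\tfrac12\big(\lambda\alpha_1+c_3\delta^{-1/2}x_*\big).$$
The function $\delta^{-1/2}x_*$ does not depend on $n$, so $\alpha\in\mathcal H_p$ for small $c_3$. The means $\mu_a=\langle x_a,\alpha\rangle$ satisfy
$$\mu_a^2\le CN^\theta\delta\ \ (a\in G_1),\qquad\mu_a=0\ \ (a\in G_2),\qquad\mu_*^2\asymp\delta. \tag{15}$$

With probability $1-n^{-2}$, let $X=\zeta x_a$, where $a$ is drawn with the weights $\pi_a$ and $\zeta$ is an independent random sign. With probability $n^{-2}$, draw $X$ from a fixed symmetric law on the unit ball with injective covariance operator. Let $\varepsilon$ be standard normal and independent of $X$. For $n\ge2$,
$$\|f\|_\Gamma^2\ge\tfrac12\sum_a\pi_a\langle x_a,f\rangle^2, \tag{16}$$
and the law belongs to $\mathcal M$. With probability at least $1-1/n$ the sample contains only draws of the first kind. We condition on this event.

*Step 2: a good event.* Let $\hat\pi_a$ be the empirical frequency of $a$, and let $\bar y_a$ be the mean of $\zeta_iY_i$ over the corresponding observations. There are at most $CN$ labels, and $n\pi_a\ge cn/N\ge c\sqrt n$. By Chernoff's bound, $\pi_a/2\le\hat\pi_a\le2\pi_a$ for all $a$ with probability tending to one.

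Given the labels, the variables $z_a=(n\hat\pi_a)^{1/2}(\bar y_a-\mu_a)$ are then independent and standard normal. So, with probability tending to one, we also have
$$\sum_az_a^2\le CN,\qquad\sum_{a\in G_2}z_a^2\ge d/2,\qquad z_*^2\le\sqrt N. \tag{17}$$
From now on we work on this event. The argument is deterministic, and all remainders are uniform in $(k,\rho)$.

*Step 3: $k\le N$.* On $[2/5,3/5]$ we have $\alpha=\lambda\alpha_1/2$. Since $S_{qk}$ is a linear space, Lemma 5.2 and (16) give
$$\|s-\alpha\|_\Gamma^2\ge c\lambda^2N^{-2p-\vartheta}=c\delta$$
for every $s\in S_{qk}$. In the remaining steps $k>N$.

*Step 4: localizing the penalty.* Write $\hat\alpha=\hat\alpha_{k,\rho}$ and
$$\hat b=\hat\alpha^{(m)},\qquad\hat y_a=\langle x_a,\hat\alpha\rangle,\qquad e_a=\bar y_a-\hat y_a.$$
For $a\notin G_0$ we have $\hat y_a=\langle\Phi_a,\hat b\rangle$. Every $b\in S_{q-m,k}$ is the $m$th derivative of some $s\in S_{qk}$ orthogonal to the curves of $G_0$. The normal equations of (3) therefore give
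$$\rho\langle\hat b,b\rangle=\sum_{a\notin G_0}\hat\pi_ae_a\langle\Phi_a,b\rangle,\qquad b\in S_{q-m,k}. \tag{18}$$
Take $b=\hat b$ and use $e_a\hat y_a\le\bar y_a^2/4$. By (15) and (17),
$$\rho\|\hat b\|^2\le CN^\theta\delta. \tag{19}$$

The interval $[1/5,2/5]$ contains at least $ck$ disjoint intervals $Z=[t_0,t_0+q/k]$ with $t_0$ a knot. Choose one for which $\int_Z\hat b^2\le C\|\hat b\|^2/k$. Expand $\hat b$ in B-splines, and let $b$ be the sum of the terms whose support begins strictly to the left of $t_0$. Then $b=\hat b$ to the left of $Z$, and $b=0$ to its right.

On each knot interval in $Z$, the nonzero B-splines are a rescaled copy of a fixed basis of the polynomials of degree $q-m$. Hence $\int_Zb^2\le C\int_Z\hat b^2$. Inserting this $b$ in (18) and using (19), we obtain
$$\rho\int_0^{1/5}\hat b^2\le\sum_{a\in G_2}\hat\pi_ae_a\hat y_a+o(\delta), \tag{20}$$
the remainder being at most $CN^{\theta-1}\delta$. The mirror image of this argument, in $[3/5,4/5]$, gives
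$$\rho\int_{4/5}^1\hat b^2\le\hat\pi_*e_*\hat y_*+o(\delta). \tag{21}$$

*Step 5: $\rho\ge\delta$.* Since $\|\Phi_*\|^2\le C\delta\le C\rho$, inequality (21) gives $\hat y_*^2\le C|e_*\hat y_*|+o(\delta)$. It follows that $\hat y_*^2\le Ce_*^2+o(\delta)$. By (17), $e_*^2\le2(\hat y_*-\mu_*)^2+o(\delta)$. Consequently
$$\mu_*^2\le2\hat y_*^2+2(\hat y_*-\mu_*)^2\le C(\hat y_*-\mu_*)^2+o(\delta).$$
Now (15) and (16) give $\|\hat\alpha-\alpha\|_\Gamma^2\ge c\delta$.

*Step 6: $0\le\rho<\delta$.* The support of each B-spline of $S_{q-m,k}$ has length at most $r/k\le1/(15d)$, which is a third of a cell. Let $b_l$ be the sum of the normalized B-splines that do not vanish identically on the interior of the middle third of $I_l$. Then $0\le b_l\le1$, $b_l$ is supported in $I_l$, and $b_l=1$ on that interior.

Since $\int\Phi_l=cd^{-m-1/2}$ and $\|b_l\|\le d^{-1/2}$, equation (18) with $b=b_l$ yields
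$$\hat\pi_l^2e_l^2\le C\rho^2d^{2m}\int_{I_l}\hat b^2.$$
Put $A^2=\sum_{G_2}\hat\pi_le_l^2$ and $F^2=\sum_{G_2}\hat\pi_l\hat y_l^2$. We have $\hat\pi_l\ge1/(8d)$, and $\rho d^{2m+1}\le1$ because $\gamma\ge2m+1$. Summing over $l$ and using (20), we get
$$A^2\le C\rho\int_0^{1/5}\hat b^2\le CAF+o(\delta).$$
Hence $A^2\le CF^2+o(\delta)$. By (15) and (17),
$$\frac d{2n}\le\sum_{G_2}\hat\pi_l\bar y_l^2\le2A^2+2F^2\le CF^2+o(\delta),$$
so $F^2\ge c\delta$. As $\mu_l=0$ on $G_2$, (16) gives $\|\hat\alpha-\alpha\|_\Gamma^2\ge F^2/4\ge c\delta$.

Steps 3, 5 and 6 cover all pairs $(k,\rho)$. $\square$

## 7. Proof of Theorem 4.2

We use two standard properties of splines with equispaced knots (de Boor and Fix (1973), Schumaker (1981)). First,
$$\|s^{(j)}\|\le Ck^j\|s\|,\qquad s\in S_{qk},\ j\le q. \tag{22}$$
Second, under (2), each $\alpha\in\mathcal H_p$ has a quasi-interpolant $Q_k\alpha\in S_{qk}$ with
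$$\|\alpha-Q_k\alpha\|\le Ck^{-p},\qquad\|(Q_k\alpha)^{(m)}\|\le C. \tag{23}$$

We also have
$$\|s\|\le C\big(\|s\|_\Gamma+\|s^{(m)}\|\big),\qquad s\in S_{qk}. \tag{24}$$
To see this, use Taylor's formula to write $s$ as a polynomial of degree less than $m$ plus a remainder of norm at most $\|s^{(m)}\|$. Then apply (H.4) to the polynomial and $\|\cdot\|_\Gamma\le\|\cdot\|$ to the remainder.

The next lemma follows the usual effective dimension analysis of ridge regression (Caponnetto and De Vito (2007)). Put $\|u\|_\rho^2=\|u\|_\Gamma^2+\rho\|u^{(m)}\|^2$.

**Lemma 7.1.** *Let $k\ge1$ and $0<\rho\le1$. There is an event $\Omega$ of probability at least $1-(k+q)e^{-cn\rho}$ on which the minimizer of* (3) *is unique and such that, for every nonrandom $s\in S_{qk}$,*
$$E\big(\|\hat\alpha_{k,\rho}-s\|_\rho^2\,\mathbf 1_\Omega\big)\le C\Big\{\|\alpha-s\|_\Gamma^2+\rho\|s^{(m)}\|^2+\frac{\min(k,\rho^{-1/(2m+1)})}n\Big\}.$$

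**Proof.** Let $\|u\|_n^2=n^{-1}\sum_i\langle u,X_i\rangle^2$ and $\|u\|_{n,\rho}^2=\|u\|_n^2+\rho\|u^{(m)}\|^2$. Let $\Omega$ be the event that $\|u\|_{n,\rho}^2\ge\|u\|_\rho^2/2$ for all $u\in S_{qk}$. On $\Omega$ the minimizer is unique.

We use the matrix Chernoff inequality (Tropp (2012, Theorem 1.1)). It concerns a sum of independent nonnegative $M\times M$ matrices, each of norm at most $B$, whose mean is the identity. Such a sum has an eigenvalue below $1/2$ with probability at most $Me^{-1/(8B)}$. Apply this to the forms $n^{-1}(\langle u,X_i\rangle^2+\rho\|u^{(m)}\|^2)$ in a $\|\cdot\|_\rho$-orthonormal basis $(u_j)$ of $S_{qk}$. By (24) we may take $B=C/(n\rho)$, which gives the bound on $P(\Omega)$.

Put $u=\hat\alpha_{k,\rho}-s$, $Z=n^{-1}\sum_i\varepsilon_iX_i$ and $W^2=\sum_j\langle Z,u_j\rangle^2$. The normal equations and Cauchy–Schwarz give
$$\|u\|_{n,\rho}^2\le W\|u\|_\rho+\big(\|\alpha-s\|_n^2+\rho\|s^{(m)}\|^2\big)^{1/2}\|u\|_{n,\rho}.$$
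On $\Omega$ it follows that $\|u\|_\rho^2\le C(W^2+\|\alpha-s\|_n^2+\rho\|s^{(m)}\|^2)$. We have $E\|\alpha-s\|_n^2=\|\alpha-s\|_\Gamma^2$ and, by (H.2), $EW^2\le n^{-1}\sum_j\|u_j\|_\Gamma^2$.

The last sum does not depend on the basis and is at most $k+q$. For a second bound, let $d=\lceil\rho^{-1/(2m+1)}\rceil$. Let $S'$ consist of the splines orthogonal in $H$ to all piecewise polynomials of degree less than $m$ on $d$ equal cells. Its codimension in $S_{qk}$ is at most $md$. By Poincaré's inequality, $\|v\|^2\le Cd^{-2m}\rho^{-1}\|v\|_\rho^2$ on $S'$. Choosing a basis that extends one of $S'$, we get
$$\sum_j\|u_j\|_\Gamma^2\le md+E\sup_{v\in S',\,\|v\|_\rho\le1}\langle X,v\rangle^2\le md+Cd^{-2m}\rho^{-1}\le C\rho^{-1/(2m+1)}.\qquad\square$$

In the rest of the proof $\delta$ denotes the rate claimed. With part (iii) in mind, we allow any $\rho\asymp\delta$ and $N\asymp n\delta$. The probability of $\Omega$ then tends to one, uniformly in $k\le n$.

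*Proof of* (i). Apply Lemma 7.1 with $s=Q_k\alpha$. By (23), the first two terms of the bound are at most $C\delta$. If $\gamma_0=2p$, then $k\le Cn\delta$. If $\gamma_0=2m+1$, then $\rho^{-1/(2m+1)}\le Cn\delta$. In both cases Markov's inequality gives the result. In the second case the argument applies to every $k\in[\delta^{-1/(2p)},n]$.

*Proof of* (ii). Let $s_k$ be the splines of Theorem 3.1 (i), so that $\operatorname{Av}\|\alpha-s_k\|_\Gamma\le C\delta^{1/2}$. We must also control their roughness.

Let $\Pi$ be the orthogonal projection onto the step functions on $C_0N$ equal cells. If the integer $C_0$ is large enough, (22) gives, for $k\le2N$ and $s\in S_{qk}$,
$$\|s-\Pi s\|\le(C_0N)^{-1}\|s'\|\le\|s\|/2.$$
Thus $\|s\|\le2\|\Pi s\|$, and so
$$\|s_k-Q_k\alpha\|\le2\|\Pi(s_k-\alpha)\|+2\|\alpha-Q_k\alpha\|.$$
The splines $s_k$ do not depend on the operator in Theorem 3.1 (i). We may therefore apply that theorem again with the operator $\Pi$, whose trace is $C_0N$. Together with (22) and (23), this gives
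$$\operatorname{Av}\|s_k^{(m)}\|\le C+CN^m\big(N^{1/2-p-\theta/2}+N^{-p}\big)\le C,$$
because $2p+\theta>2m+1$.

Apply Lemma 7.1 conditionally on $k$ with $s=s_k$, take square roots and average over $k$. Since $k/n\le C\delta$, we obtain
$$E\big\{\big(\|\hat\alpha_{k,\rho}-s_k\|_\rho+\|s_k-\alpha\|_\Gamma\big)\mathbf 1_\Omega\big\}\le C\delta^{1/2}.$$
Markov's inequality proves (ii).

In both (i) and (ii), the comparison spline $s$ satisfies
$$\|\hat\alpha_{k,\rho}^{(m)}\|\le\|s^{(m)}\|+\rho^{-1/2}\|\hat\alpha_{k,\rho}-s\|_\rho=O_P(1).$$
By (24), we therefore also have $\|\hat\alpha_{k,\rho}\|=O_P(1)$.

*Proof of* (iii). The list contains a candidate $a_0$ with
$$\|a_0-\alpha\|_\Gamma^2=O_P(\delta_n(\gamma_1)),\qquad\|a_0\|=O_P(1).$$
If $\gamma_1>\gamma_0$, this follows from the proof of (ii) with $N$ a power of two. Otherwise $\gamma_1=2m+1$, and it follows from the proof of (i) with the largest $k_j$.

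Condition on the candidates. Let $\|\cdot\|_{n_2}$ and $Z'$ be the analogues of $\|\cdot\|_n$ and $Z$ for the second part of the sample. For a candidate $a$, put $f=a-\alpha$. The variance of $\|f\|_{n_2}^2$ is at most $\|f\|^2\|f\|_\Gamma^2/n_2$, and that of $\langle Z',f\rangle$ is at most $\|f\|_\Gamma^2/n_2$. By Chebyshev's inequality, outside an event of probability at most $2/(n_2\tau)$,
$$\big|\|f\|_{n_2}^2-\|f\|_\Gamma^2\big|\le\tfrac12\|f\|_\Gamma^2+\tfrac\tau2\|f\|^2,\qquad|\langle Z',f\rangle|\le\tau^{1/2}\|f\|_\Gamma.$$
There are $O(\log^2n)$ candidates, so these bounds hold for all of them with probability tending to one.

Up to a term that does not depend on $a$, criterion (4) equals $\|f\|_{n_2}^2-2\langle Z',f\rangle+\tau\|a\|^2$. Since $\|f\|^2\le2\|a\|^2+2$, this quantity lies between
$$\tfrac14\|f\|_\Gamma^2-5\tau\qquad\text{and}\qquad C\big(\|f\|_\Gamma^2+\tau\|a\|^2+\tau\big).$$
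Comparing $\tilde\alpha$ with $a_0$, and noting that $\tau=o(\delta_n(\gamma_1))$, completes the proof. $\square$
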